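# A SHORT PROOF OF THE INNER ITERATION BOUND FOR INEXACT INVERSE SUBSPACE ITERATION WITH A TUNED PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robbé, Sadkane and Spence showed that a tuned preconditioner keeps the number of block-GMRES iterations in inexact inverse subspace iteration bounded, although the inner tolerance decreases in proportion to the eigenvalue residual. A short proof is given, consisting of one algebraic identity and the continuity of a fixed matrix polynomial. It assumes exact arithmetic, that the matrix and the limiting ("ideal") preconditioner are nonsingular, and that the current subspace is close enough to the target. Under the remaining hypotheses of the original theorem (a simple invariant subspace and a numerical range condition), it yields an explicit bound with the original rate and a constant that is no larger. No perturbation theory for invariant subspaces or spectral projections is used.

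**Key words.** Inverse subspace iteration, block-GMRES, tuned preconditioner, inner-outer iteration.

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction.

Inverse subspace iteration approximates an invariant subspace of a nonsingular matrix $A\in\mathbb C^{n\times n}$ by solving a sequence of block systems

$$AY_i=X_i,\qquad X_i\in\mathbb C^{n\times p},\tag{1.1}$$

where $X_{i+1}$ is an orthonormal basis for the columns of $Y_i$. For large $n$ these systems are solved iteratively, to a tolerance proportional to the current eigenvalue residual. With a fixed preconditioner, the shrinking tolerance generally makes the solves more and more expensive. The main theorem of Robbé, Sadkane and Spence [10, Thm. 4.5] says that this growth disappears when the preconditioner is "tuned", that is, modified to agree with $A$ on the columns of $X_i$.

The aim of this note is to give a simpler proof of that theorem. Since block-GMRES terminates within $n$ steps, the substance of the theorem is the bound that its proof provides, which is governed by a convergence rate and not by $n$. We therefore prove that bound as well.

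Tuning was introduced for single vectors by Freitag and Spence [4, 5]; see also [2]. The proof in [10] block-diagonalizes the preconditioned matrix at each outer step. It then controls the blocks, the invariant subspaces and the spectral projections by perturbation theory. Nasser and Sadkane [9] extend the approach to matrix pencils. Xue and Elman [13] observed that the first tuned block-GMRES step already gives a residual of the order of the eigenvalue residual, and built a two-phase solver on this fact. Ye and Zhang [14] instead start each inner solve from the previous approximation. Freitag, Kürschner and Pestana [3] explain the initial drop of the residual through eigenvector expansions, assuming diagonalizability. (I have not checked the full texts of [2, 4, 5, 9, 13, 14].)

The ingredients used below have precedents. A residual polynomial with a root at the eigenvalue that dominates the right-hand side appears in [3] and, in block form, in [10, Thm. 3.4]. Lemma 4.2 is an algebraic form of the first-step observation of [13], and is related to [3, Thm. 2(i)]. Applying the polynomial of an unperturbed matrix to a perturbed one is the device of Sifuentes, Embree and Morgan [11].

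Section 2 fixes the notation, and Section 3 recalls two standard facts about GMRES. Section 4.1 chooses a polynomial for the ideal preconditioner, and Section 4.2 proves the theorem. Section 4.3 compares the bound with that of [10].

The difference from the earlier analyses known to me is that the tuned preconditioned matrices are never decomposed. The identity of Lemma 4.2 produces the eigenvalue residual as an exact factor, which cancels against the tolerance. What remains is a strict inequality for a single polynomial, and such an inequality survives small perturbations.

## 2. Inexact inverse subspace iteration.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal R(\cdot)$ is the column space, and arithmetic is exact. The method is the following [10].

ALGORITHM 1. *Choose $\delta>0$ and $X_0\in\mathbb C^{n\times p}$ with orthonormal columns. For $i=0,1,\ldots$*

1. *Form $L_i=X_i^*AX_i$ and $R_i=AX_i-X_iL_i$.*
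2. *Find $Y_i$ with $\|X_i-AY_i\|\le\delta\|R_i\|$.*
3. *Let $X_{i+1}$ be an orthonormal basis for the columns of $Y_i$.*

The value $\delta=0$, also allowed in [10], means exact solves, for which Lemma 3.1 below gives the bound $n$.

### 2.1. Notation and preliminaries.

Let $1\le p<n$, and let the target subspace be $\mathcal V_1=\mathcal R(V_1)$, where

$$AV_1=V_1L,\qquad V_1\in\mathbb C^{n\times p},\qquad V_1^*V_1=I.$$

Since $A$ is nonsingular, so is $L=V_1^*AV_1$. The distance from $\mathcal R(X_i)$ to $\mathcal V_1$ is the sine of the largest canonical angle [6, §2.5],

$$\theta_i=\|X_iX_i^*-V_1V_1^*\|=\|(I-V_1V_1^*)X_i\|.\tag{2.1}$$

In [10] one writes $X_i=V_1C_i+V_2S_i$, where $V_2$ has orthonormal columns, and assumes that $\epsilon_i=\max_{j\ge i}\|S_j\|$ is small. By (2.1), $\theta_i\le\|S_i\|\le\epsilon_i$. Hence a statement proved for small $\theta_i$ holds for small $\epsilon_i$.

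## 3. Block-GMRES as the inner solver.

Consider $GZ=X$ with $G\in\mathbb C^{n\times n}$ nonsingular. Starting from zero, the $k$th block-GMRES iterate $Z_k$ minimizes the norm of each column of $X-GZ$ among all $Z$ with columns in

$$\mathcal K_k=\mathcal R\begin{pmatrix}X& GX&\cdots&G^{k-1}X\end{pmatrix}.$$

LEMMA 3.1. *If $q$ is a polynomial of degree at most $k$ with $q(0)=1$, then*

$$\|X-GZ_k\|\le\|q(G)X\|.$$

*In particular, the residual vanishes for $k\ge n$.*

*Proof.* Let $Q$ be the orthogonal projector onto $(G\mathcal K_k)^\perp$, so that $X-GZ_k=QX$. The columns of $X-q(G)X$ lie in $G\mathcal K_k$, so $QX=Q\,q(G)X$, and the inequality follows. For the last claim, take the characteristic polynomial of $G$, scaled so that $q(0)=1$. □

The next lemma serves only to express our bound through a conformal map, as in [10]. It is the standard estimate of Hochbruck and Lubich [7, Lemma 1] for one fixed matrix, and we include its proof.

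Let $E\subset\mathbb C$ be compact and convex, with more than one point. Let $\phi$ map the exterior of $E$ conformally onto $\{|w|>1\}$, with $\phi(\infty)=\infty$ and $\phi'(\infty)>0$. The Faber polynomial $F_m$ is the polynomial part of the expansion of $\phi^m$ at infinity, and has degree $m$. We use the classical inequality of Kövari and Pommerenke [8, Thm. 2]:

$$|F_m(z)-\phi(z)^m|\le1\qquad(z\notin E).\tag{3.1}$$

LEMMA 3.2. *Suppose that $0\notin E$, and that the numerical range of a square matrix $K$ lies in $E$ at distance $d>0$ from $\partial E$. Put $N=3\ell/(2\pi d)$, where $\ell$ is the length of $\partial E$. For each $m\ge0$ there is a polynomial $r_m$ of degree at most $m$ such that*

$$r_m(0)=1,\qquad\|r_m(K)\|\le N|\phi(0)|^{-m}.$$

*Proof.* Take

$$r_m(z)=\frac{F_m(z)+\phi(0)^m-F_m(0)}{\phi(0)^m}.$$

By (3.1), $|\phi(0)^m-F_m(0)|\le1$ and $|F_m|\le2$ on $\partial E$. Thus $|r_m|\le3|\phi(0)|^{-m}$ on $\partial E$. For $z\in\partial E$ and $\|x\|=1$ we have $\|(zI-K)x\|\ge|z-x^*Kx|\ge d$, so $\|(zI-K)^{-1}\|\le1/d$. Insert these bounds in Cauchy's integral for $r_m(K)$ over $\partial E$. □

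## 4. Preconditioning the inner iteration.

Let $P$ be a preconditioner for $A$. The *ideal* and *tuned* preconditioners of [10] are

$$\mathbf P=P+(A-P)V_1V_1^*,\qquad \mathbf P_i=P+(A-P)X_iX_i^*.\tag{4.1}$$

As in [10], $\mathbf P$ is taken to be nonsingular. We write

$$B=A\mathbf P^{-1},\qquad B_i=A\mathbf P_i^{-1}.$$

Step 2 of Algorithm 1 applies block-GMRES to $B_iZ=X_i$, starting from zero, and returns $Y_i=\mathbf P_i^{-1}Z$. Denote the iterates by $Z_{i,k}$. The inner iteration count $k_i$ is the first $k$ for which

$$\|X_i-B_iZ_{i,k}\|\le\delta\|R_i\|.\tag{4.2}$$

Finally, let $\mathcal Q_k$ be the set of polynomials $q$ of degree at most $k$ with $q(0)=1$ and $q(1)=0$.

### 4.1. The ideal preconditioner.

Since $\mathbf PV_1=AV_1=V_1L$, we have $BV_1=V_1$. The hypotheses of [10, Thm. 4.5] are as follows.

**(H1)** $\mathcal V_1$ is a simple invariant subspace of $B$. That is, there is $U$ with orthonormal columns such that $\mathbb C^n=\mathcal V_1\oplus\mathcal R(U)$ and $BU=UK$, where $1$ is not an eigenvalue of $K$.

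**(H2)** $K$ satisfies the assumptions of Lemma 3.2 for some set $E$.

Under these hypotheses, $\phi$ and $N$ refer to this $E$ and $K$, and we put

$$C=N\,\|I-B\|\,\|L^{-1}\|.$$

LEMMA 4.1. *Assume (H1) and (H2). For each $k\ge1$ there is $q\in\mathcal Q_k$ with*

$$\|q(B)\|\,\|L^{-1}\|\le C\,|\phi(0)|^{1-k}.$$

*Proof.* The matrix $I-B$ annihilates $\mathcal V_1$ and maps $\mathcal R(U)$ into itself, so $I-B=UU^*(I-B)$. For $q(z)=r_{k-1}(z)(1-z)$ this gives

$$q(B)=U\,r_{k-1}(K)\,U^*(I-B).$$

Now apply Lemma 3.2. □

### 4.2. The tuned preconditioner.

The proof rests on the following lemma, which does not require $X_i$ to be close to $V_1$.

LEMMA 4.2. *If $\mathbf P_i$ and $L_i$ are nonsingular, then for every $q\in\mathcal Q_k$,*

$$\|X_i-B_iZ_{i,k}\|\le\|q(B_i)\|\,\|L_i^{-1}\|\,\|R_i\|.\tag{4.3}$$

*Proof.* By (4.1), $\mathbf P_iX_i=AX_i$, so $B_i(AX_i)=AX_i$. Since $q(1)=0$,

$$0=q(B_i)AX_i=q(B_i)X_iL_i+q(B_i)R_i.$$

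Hence $q(B_i)X_i=-q(B_i)R_iL_i^{-1}$, and Lemma 3.1 gives (4.3). □

THEOREM 4.3. *Let $A$ and $\mathbf P$ be nonsingular, let $\delta>0$, and let $k\ge1$ be an integer. Suppose that either*

1. *some $q\in\mathcal Q_k$ satisfies $\|q(B)\|\,\|L^{-1}\|<\delta$, or*
2. *(H1) and (H2) hold, and*

$$k>1+\frac{\log(C/\delta)}{\log|\phi(0)|}.\tag{4.4}$$

*Then there is $\varepsilon>0$, independent of $i$, such that whenever $\theta_i\le\varepsilon$, the matrix $\mathbf P_i$ is nonsingular and $Z_{i,k}$ satisfies (4.2). In particular, $k_i\le k$ for all such $i$.*

*Proof.* By Lemma 4.1, condition 2 implies condition 1. Fix $q$ as in condition 1, and for $\Pi\in\mathbb C^{n\times n}$ put

$$f(\Pi)=\frac{\big\|q\big(A\,[P+(A-P)\Pi]^{-1}\big)\big\|}{\sigma_p(\Pi A\Pi)},$$

where $\sigma_p$ denotes the $p$th largest singular value. At $\Pi=V_1V_1^*$, the matrix in square brackets is $\mathbf P$, and $\Pi A\Pi=V_1LV_1^*$. So $f$ is defined and continuous near this point, and

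$$f(V_1V_1^*)=\|q(B)\|\,\|L^{-1}\|<\delta.$$

Choose $\varepsilon>0$ so that $f(\Pi)$ is defined and less than $\delta$ for $\|\Pi-V_1V_1^*\|\le\varepsilon$.

If $\theta_i\le\varepsilon$, we may take $\Pi=X_iX_i^*$. The matrix in square brackets is then $\mathbf P_i$, and $\Pi A\Pi=X_iL_iX_i^*$. Thus $\mathbf P_i$ and $L_i$ are nonsingular, and

$$\|q(B_i)\|\,\|L_i^{-1}\|=f(X_iX_i^*)<\delta.$$

Lemma 4.2 now gives (4.2). □

Since $\theta_i\le\epsilon_i$, condition 2 yields [10, Thm. 4.5], with the explicit bound (4.4).

### 4.3. Remarks on the bound.

Nothing in this subsection is needed for the proof above.

*The constant.* The bound independent of $i$ in [10] comes from inequality (4.17) of that paper and the estimates that follow it. It has the same rate $|\phi(0)|$ as (4.4). In the limit $\epsilon_i\to0$, its constant in place of $C$ is at best

$$N\,\|I-K\|\,\|\widehat{\mathcal P}\|\,\|L^{-1}\|,$$

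where $\widehat{\mathcal P}$ projects onto $\mathcal V_1$ along $\mathcal R(U)$. Now $I-B=U(I-K)U^*(I-\widehat{\mathcal P})$, and $\|I-\widehat{\mathcal P}\|=\|\widehat{\mathcal P}\|$ for every projector other than $0$ and $I$ [12]. Hence $\|I-B\|\le\|I-K\|\,\|\widehat{\mathcal P}\|$, and $C$ is no larger than the original constant.

*The hypotheses.* Condition 1 does not involve (H1) or (H2). Since $B$ is nonsingular and has the eigenvalue $1$, its minimal polynomial, scaled so that $q(0)=1$, always satisfies that condition.

Also, Beckermann [1] proved that $\|F_m(K)\|\le2$ whenever the convex compact set $E$ contains the numerical range of $K$. Using this in place of Cauchy's integral in Lemma 3.2 replaces $N$ by $3$ and removes the requirement $d>0$. The improvement passes directly to (4.4), because Lemma 3.2 is applied only to $K$ itself.

*The size of $\varepsilon$.* Write $q(z)=\sum_ja_jz^j$ and $\beta=\|A-P\|\,\|\mathbf P^{-1}\|$. We have $B_i=B(I+D_i)^{-1}$ with $D_i=(\mathbf P_i-\mathbf P)\mathbf P^{-1}$ and $\|D_i\|\le\beta\theta_i$. For $\beta\theta_i<1$, the Neumann series and Weyl's inequality for singular values give

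$$\|q(B_i)\|\le\|q(B)\|+\sum_j|a_j|\,\|B\|^j\big((1-\beta\theta_i)^{-j}-1\big),$$

$$\sigma_p(L_i)\ge\sigma_p(L)-2\|A\|\theta_i.$$

So $\varepsilon$ can be computed from $\delta$, the coefficients of $q$ and the norms shown, without reference to $n$. Under condition 2, the polynomial $q$ depends only on $E$ and $k$.

If dependence on $n$ is allowed, one neighbourhood of $\mathcal V_1$ serves all tolerances at once.

COROLLARY 4.4. *Let $A$ and $\mathbf P$ be nonsingular, assume (H1) and (H2), and let $c>C$. There is $\varepsilon>0$, independent of $i$, $k$ and $\delta$, such that $\theta_i\le\varepsilon$ implies*

$$\|X_i-B_iZ_{i,k}\|\le c\,|\phi(0)|^{1-k}\,\|R_i\|\qquad\text{for all }k\ge1.$$

*Proof.* For each $k=1,\ldots,n$, apply Theorem 4.3 with $\delta=c|\phi(0)|^{1-k}$, and take the smallest of the resulting values of $\varepsilon$. For $k>n$ the residual is zero by Lemma 3.1. □
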